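# The Data Partition Can Decide Whether and Where Parallel Linearized ADMM Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

The parallel linearized ADMM (LADMM) of Wu, Jiang and Zhang for nonconvex penalized smooth quantile regression is called partition-insensitive, because its iterates depend on the split of the sample only through a linearization parameter $\eta$. We show that this one number can decide the outcome.

First, for the MCP and every $J$, we construct a nearly orthogonal design with $6J+2$ observations on which two-machine splits produce $2^J$ different models. The selected model records which machine holds each of $J$ marked observations. The runs start from least squares, use an augmentation parameter exponential in $J$, and satisfy the published convergence conditions.

Second, for SCAD and MCP we prove linear convergence on every data set above an explicit threshold on the smoothing level. In a stated parameter range, we show that the threshold is asymptotically sharp on sparse Gaussian data with weak signals, for runs started at zero. For such data in high dimension, there are parameters for which, with high probability, the algorithm oscillates forever on one machine and converges under every split over two or more machines.

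## 1 Introduction

Penalized quantile regression minimizes a loss plus a penalty,

$$F(\beta)=\frac1N\sum_{i=1}^n\mathcal L_{\tau,\kappa}(y_i-x_i^\top\beta)+P_\lambda(\beta),\qquad\beta\in\mathbb R^p. \tag{1}$$

Here $\mathcal L_{\tau,\kappa}$ is the quantile loss smoothed at level $\kappa\ge0$, and $P_\lambda$ is SCAD (Fan and Li, 2001) or MCP (Zhang, 2010). The constant $N$ is $1$ for the summed loss and $n$ for the averaged loss.

When the rows of $X$ are stored in blocks $X_1,\dots,X_M$, problem (1) is often solved by consensus ADMM (Boyd et al., 2011; Yu et al., 2017). Wu, Jiang and Zhang (2023), henceforth WJZ, replaced the consensus variables by a linearization. They gave two guarantees in terms of the augmentation parameter $\mu$ and the linearization parameter $\eta$. Their Theorem 1 says that the iterates do not depend on the partition if $\eta$ is held fixed. Their Theorem 2 gives convergence if $X$ has full column rank, $\eta>\mu\|X\|^2$ and $N\mu\kappa>\sqrt{2n}$.

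Their algorithm does not hold $\eta$ fixed, since it sets $\eta=\mu\sum_m\|X_m\|^2$. WJZ expect this to affect the speed but to leave the solution nearly the same. They also leave convergence for small or zero $\kappa$ open. How far can the two guarantees be extended? Let $\rho$ be the concavity of the penalty. We give three answers.

- **A convergence threshold.** If $\eta>\rho$ and $N\mu\kappa(\eta-\rho/2)>\rho$, the algorithm converges linearly on every data set, with no rank assumption (Theorem 1).

- **The partition can choose the model.** In a constructed MCP example with a least squares start, changes in $\eta$ of less than $0.003\%$ produce $2^J$ different supports. All the conditions of WJZ hold (Theorem 2).

- **The partition can decide convergence.** Consider sparse Gaussian data with weak signals, a zero start, and parameters in the range of Theorem 3. With high probability, the algorithm fails to converge once $N\mu\kappa\eta$ is below $\rho$ by a fixed factor. This includes $\kappa=0$. Changing the number of machines can move a run across the threshold (Corollary 1).

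Section 2 recalls the model and the algorithm. Section 3 states the results and compares them with earlier work, and Section 4 concludes. All proofs are in the Appendix.

## 2 Preliminary

### 2.1 Smooth Quantile Losses and Nonconvex Penalties

For $\tau\in(0,1)$ and $\kappa\ge0$, let

$$\mathcal L_{\tau,\kappa}(r)=\max_{\tau-1\le u\le\tau}\{ur-\kappa u^2/2\}.$$

This is the quantile loss if $\kappa=0$, and the smooth loss of Aravkin et al. (2014) if $\kappa>0$. We write $\Pi$ for the projection onto $[\tau-1,\tau]$, applied coordinatewise. Unmarked norms are Euclidean or spectral.

The penalty is $P_\lambda(\beta)=\sum_jp_\lambda(|\beta_j|)$, where $p_\lambda(0)=0$ and

$$p_\lambda'(t)=\min\{\lambda,\ \rho(a\lambda-t)_+\},\qquad t>0 .$$

MCP has $\rho=1/a$ and SCAD has $\rho=1/(a-1)$. In both cases $P_\lambda+\rho\|\cdot\|^2/2$ is convex. Put $a_0=a-1/\rho$. We call $(a_0\lambda,a\lambda)$ the *concave zone*, since $p_\lambda''=-\rho$ there.

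For $h<1/\rho$, let $\operatorname{prox}$ be the proximal map of $hP_\lambda$. In each coordinate it is odd, nondecreasing and $(1-h\rho)^{-1}$-Lipschitz. It vanishes on $[-h\lambda,h\lambda]$ and moves every point towards zero by at most $h\lambda$. On $[-h\lambda,\infty)$ it is pieced together from the branches

$$v\mapsto0,\qquad v\mapsto v-h\lambda,\qquad v\mapsto\frac{v-h\rho a\lambda}{1-h\rho},\qquad v\mapsto v. \tag{2}$$

The third branch applies when the output lies in the concave zone.

### 2.2 The Parallel LADMM Algorithm

For a partition into $M\ge1$ nonempty blocks, the algorithm of WJZ sets

$$\eta=\mu\sum_{m=1}^M\|X_m\|^2\ \ge\ \mu\|X\|^2,\qquad h=1/\eta,\tag{3}$$

and iterates

$$\begin{aligned}
\beta^{k+1}&=\operatorname{prox}\big(\beta^k-h\mu X^\top(X\beta^k+r^k-y-d^k/\mu)\big),\\
r^{k+1}&=\arg\min_r\Big\{\tfrac1N\textstyle\sum_i\mathcal L_{\tau,\kappa}(r_i)+\tfrac\mu2\|X\beta^{k+1}+r-y-d^k/\mu\|^2\Big\},\\
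d^{k+1}&=d^k-\mu(X\beta^{k+1}+r^{k+1}-y).
\end{aligned}$$

We use the abbreviations

$$u^k=Nd^k,\qquad\gamma=N\mu,\qquad\delta=\frac h\gamma=\frac1{N\mu\eta},\qquad\nu=\frac\kappa\delta=N\mu\eta\kappa .$$

Optimality of $r^{k+1}$ means $u_i^{k+1}\in\partial\mathcal L_{\tau,\kappa}(r_i^{k+1})$. Eliminating $r$ gives the primal–dual iteration of Chambolle and Pock (2011):

$$\beta^{k+1}=\operatorname{prox}\Big(\beta^k+\frac hNX^\top(2u^k-u^{k-1})\Big),\qquad
u^{k+1}=\Pi\Big(\frac{u^k+\gamma(y-X\beta^{k+1})}{1+\gamma\kappa}\Big).\tag{4}$$

Here $u^{-1}=u^0+\gamma(X\beta^0+r^0-y)$, which equals $u^0$ for a feasible start.

## 3 The Effect of the Partition

### 3.1 A Convergence Threshold

We begin with the benchmark against which the two negative results are measured.

**Theorem 1.** *Let $\kappa>0$, $\eta\ge\mu\|X\|^2$, $\eta>\rho$ and*

$$\nu\Big(1-\frac\rho{2\eta}\Big)>\rho.\tag{5}$$

*For every data set and every initial point, $(\beta^k,r^k,d^k)$ converges R-linearly to a point satisfying*

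$$X^\top d\in\partial P_\lambda(\beta),\qquad Nd_i=\mathcal L'_{\tau,\kappa}(r_i),\qquad X\beta+r=y.$$

Thus the requirement $N\mu\kappa>\sqrt{2n}$ can be replaced by $N\mu\kappa>\rho/(\eta-\rho/2)$, and $p>n$ is allowed. The new condition involves $\eta$, and hence the partition.

### 3.2 The Partition Can Choose the Model

**Theorem 2.** *Take $N=1$, $\tau=1/2$, $\kappa=1$, and the MCP with $\lambda=1$ and $a=3$. For every $J\ge1$ there is a data set with $n=6J+2$ and $p=2J+2$ that has the following properties. The matrix $X^\top X$ is diagonal with entries in $[36,36.002]$. Let $\mu=100^{J+1}$, and start from*

$$\beta^0=(X^\top X)^{-1}X^\top y,\qquad r^0=y-X\beta^0,\qquad d_i^0=\mathcal L'_{\tau,\kappa}(r_i^0).$$

*Take any two-machine partition with observation $n-1$ on machine 1 and observation $n$ on machine 2. Let $T$ be the set of $j\le J$ such that observation $j$ is on machine 1. Then:*

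*(a) $72\mu\le\eta\le72.002\mu$. In particular, the convergence conditions of WJZ hold.*

*(b) $\beta^k$ converges to a strict local minimizer of $F$ with support*

$$\{2j:j\in T\}\cup\{2j-1:j\le J,\ j\notin T\}.$$

*All its nonzero entries lie in $(0.95,0.96)$.*

Every $T$ is realized by a split into equal halves, and complementary sets $T$ give disjoint models. If the first $n-2$ observations are assigned by fair coins, the selected model is uniformly distributed over $2^J$ possibilities.

**Remark 1.** The hypothesis of a common $\eta$ in Theorem 1 of WJZ therefore cannot be dropped, even for the limit and even when their Theorem 2 applies. Exact insensitivity is restored by a choice such as $\eta=\mu\sum_i\|x_i\|^2$, at the price of a smaller step. In the example, the competing limits have nearly equal objective values, and the runs take a number of iterations exponential in $J$.

### 3.3 The Partition Can Decide Convergence

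We now turn to random data and take $N=n$. Let $x_i\sim\mathcal N(0,I_p)$ and $\varepsilon_i\sim\mathcal N(0,\sigma^2)$ be independent, and let

$$y_i=x_i^\top\beta^*+\varepsilon_i,\qquad\beta^*=\lambda(g_1,\dots,g_s,0,\dots,0)^\top .$$

With $f=1/(\sigma\sqrt{2\pi})$, we assume

$$a_0+1/f<g_j<a,\qquad j=1,\dots,s.\tag{6}$$

This says that the signals are strong enough to be selected but weak enough to be shrunk. It implies $f>\rho$. For $\sigma=1$, it can be met with the usual values $a=3$ for MCP and $a=3.7$ for SCAD. Put $\ell_n=(\log n)^2/n$.

**Theorem 3.** *Fix $\tau,\sigma,s$, the penalty type, $a$, numbers $g_j$ satisfying (6), and $\vartheta\in(0,1)$. There are constants $c,C>0$, depending only on these, for which the following holds. Let*

$$n\ge C,\qquad s<p\le e^{\sqrt n},\qquad C\sqrt{\log(np)/n}\le\lambda\le c,$$

*and let $\mu>0$ and $\kappa\ge0$ be nonrandom. Start from $\beta^0=0$, $r^0=y$, $d^0=0$. With probability at least $1-C/n$, every partition for which*

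$$\nu\le\vartheta\rho\qquad\text{and}\qquad\delta\le c\lambda\tag{7}$$

*has these properties.*

*(a) The iterates are bounded and supported on $\{1,\dots,s\}$. Moreover, $\|\beta^k\|\le Ck\lambda/\eta$ for all $k$, and $\liminf_k\|\beta^k\|\ge c\lambda$.*

*(b) If $\mu\le c/(\log n)^2$, then $\beta^k$ does not converge.*

*(c) If $\delta\ge C\ell_n$, then $\limsup_{k,l\to\infty}\|\beta^k-\beta^l\|\ge c\delta$.*

Since $\vartheta$ is arbitrary, condition (5) is asymptotically sharp as $\eta\to\infty$, including its constant. It is sharp on typical data from this model, and not only in the worst case.

**Corollary 1.** *In the setting of Theorem 3, with suitable constants, let $p\ge25n$, $C\ell_n\le\kappa\le c\lambda$ and $\mu=\sqrt{\rho/(1.8\,np\kappa)}$. With probability at least $1-C/n$, both of the following hold.*

*(a) On one machine, $\limsup_{k,l\to\infty}\|\beta^k-\beta^l\|\ge c\kappa$.*

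*(b) For every partition with $M\ge2$, the algorithm converges R-linearly.*

Here $\lambda$ and $\kappa$ may be small constants. The oscillation then does not shrink as $n$ grows.

**Remark 2.** For the exact quantile loss we have $\nu=0$. On the event of Theorem 3, a run with $\delta\le c\lambda$ can then converge only if $\mu>c/(\log n)^2$. That event can be taken to include $\|X\|^2\ge\max(n,p)/2$. By (3) and part (a), a convergent run needs $\Omega\big(\max(n,p)/(\log n)^2\big)$ communication rounds before $\|\beta^k\|$ reaches half the norm of its limit. In this range, therefore, the convergence guarantee extends to $\kappa=0$ only for very slow runs, if at all.

### 3.4 Comparison with Other Convergence Results

**Partitions.** The insensitivity property of WJZ, again for a common $\eta$, is extended to other models in arXiv:2406.00703. Zhao et al. (2018) study how the partition affects the rate of a different algorithm. We know of no earlier result in which the partition changes the limit of LADMM, or the existence of a limit.

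**Smooth losses.** Analyses of nonconvex ADMM usually require $\mu$ to exceed a multiple of the Lipschitz constant of the loss gradient, here $1/(N\kappa)$. See Mei et al. (2026), and Themelis and Patrinos (2020) for tight bounds when the other term is an arbitrary nonconvex function. Step-size rules for the Chambolle–Pock method with a weakly convex term are given in arXiv:2612.33527. For iteration (4) with $\eta=\mu\|X\|^2$, rule (6) of that paper keeps $N\mu\kappa$ above a numerical constant. Condition (5) allows it to be of order $\rho/\eta$.

**Nonsmooth losses.** Lin et al. (2026) prove convergence of ADMM under a subtransversality condition, once the augmentation parameter exceeds an instance-dependent level. Remark 2 is a lower bound on the corresponding level for LADMM on Gaussian data. Barber and Sidky (2024) control averaged iterates under restricted strong convexity, with sparse quantile regression as an example. Lin et al. (2026) and Xie et al. (2026) also give nonconvergent runs on specially built problems.

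**Borrowed ideas.** The Lyapunov function in Appendix A adds a squared velocity to a saddle function, in the manner of Brayton and Moser (1964). It uses the metric of He and Yuan (2012), and the linear rate follows an error-bound argument in the style of Luo and Tseng (1992). The role of the step-size ratio in local stability is known for gradient descent–ascent (Li et al., 2022). Local instability alone does not prove Theorem 3, because (4) is not invertible and a run might land on a stable manifold. Lemma 5 excludes this.

## 4 Conclusion and Discussion

The partition enters parallel LADMM through a single number. With a nonconvex penalty, that number can determine both the selected model and whether the iteration converges.

Several questions remain. Theorem 2 starts from least squares, and we have not proved a version that starts from zero. Theorem 3 assumes a fixed sparsity, the range (7), and that all signals satisfy (6). It does not cover a mixture of strong and weak signals. Our results also say nothing about the consensus algorithm of Yu et al. (2017).

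## References

- Aravkin, A., Kambadur, A., Lozano, A. and Luss, R. (2014). Sparse quantile Huber regression for efficient and robust estimation. arXiv:1402.4624.
- Barber, R. F. and Sidky, E. Y. (2024). Convergence for nonconvex ADMM, with applications to CT imaging. *J. Mach. Learn. Res.* 25.
- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.
- Boyd, S., Parikh, N., Chu, E., Peleato, B. and Eckstein, J. (2011). Distributed optimization and statistical learning via the alternating direction method of multipliers. *Found. Trends Mach. Learn.* 3.
- Brayton, R. K. and Moser, J. K. (1964). A theory of nonlinear networks I. *Quart. Appl. Math.* 22.
- Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.
- Fan, J. and Li, R. (2001). Variable selection via nonconcave penalized likelihood and its oracle properties. *J. Amer. Statist. Assoc.* 96.
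- He, B. and Yuan, X. (2012). Convergence analysis of primal-dual algorithms for a saddle-point problem: from contraction perspective. *SIAM J. Imaging Sci.* 5.
- Li, H., Farnia, F., Das, S. and Jadbabaie, A. (2022). On convergence of gradient descent ascent: a tight local analysis. arXiv:2207.00957.
- Lin, H., Yang, J., Chen, S. and Ma, S. (2026). Fixed-parameter ADMM for nonconvex nonsmooth optimization. arXiv:2612.33172.
- Luo, Z.-Q. and Tseng, P. (1992). Error bound and convergence analysis of matrix splitting algorithms for the affine variational inequality problem. *SIAM J. Optim.* 2.
- Mei, S., Ke, C., Lou, Y. and Ahn, M. (2026). ADMM and linearized ADMM for weakly convex minimization. arXiv:2609.12167.
- Themelis, A. and Patrinos, P. (2020). Douglas–Rachford splitting and ADMM for nonconvex optimization: tight convergence results. *SIAM J. Optim.* 30.
- Wu, X., Jiang, J. and Zhang, Z. (2023). Partition-insensitive parallel ADMM algorithm for high-dimensional linear models. arXiv:2308.14557.
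- Xie, X., Yang, L. and Li, Q. (2026). Local convergence analysis of ADMM for nonconvex composite optimization. arXiv:2603.20751.
- Yu, L., Lin, N. and Wang, L. (2017). A parallel algorithm for large-scale nonconvex penalized quantile regression. *J. Comput. Graph. Statist.* 26.
- Zhang, C.-H. (2010). Nearly unbiased variable selection under minimax concave penalty. *Ann. Statist.* 38.
- Zhao, S.-Y., Zhang, G.-D., Li, M.-W. and Li, W.-J. (2018). Proximal SCOPE for distributed sparse learning: better data partition implies faster convergence rate. arXiv:1803.05621.
- *A partition-insensitive parallel framework for distributed model fitting* (2024). arXiv:2406.00703.
- *On the Chambolle–Pock method for weakly convex-strongly concave problems* (2026). arXiv:2612.33527.

# Appendix

Symbols introduced in one appendix are local to it.

## A Proof of Theorem 1

Put $W=X/\sqrt{N\delta}$, $\tilde y=y/\sqrt{N\delta}$ and $v^k=\sqrt{\delta/N}\,u^k$. Then $h^2\|W\|^2=\mu\|X\|^2/\eta\le1$. Let $Q(v)$ be $\nu\|v\|^2/2$ plus the indicator function of the box $\sqrt{\delta/N}\,[\tau-1,\tau]^n$, and define

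$$\Lambda(\beta,v)=P_\lambda(\beta)+v^\top(\tilde y-W\beta)-Q(v),\qquad\text{so that}\quad F(\beta)=\max_v\Lambda(\beta,v).$$

For $k\ge1$, write $\Delta_k=(b,q)=(\beta^{k+1}-\beta^k,\ v^k-v^{k-1})$. By (4),

$$P_k':=W^\top(v^k+q)-b/h\in\partial P_\lambda(\beta^{k+1}),\qquad Q_k':=\tilde y-W\beta^k-q/h\in\partial Q(v^k).$$

Let $\mathsf M=\begin{pmatrix}I&-hW^\top\\-hW&I\end{pmatrix}$. Then

$$\mathsf M\Delta_k=h\big(W^\top v^k-P'_k,\ \ \tilde y-W\beta^{k+1}-Q_k'\big).\tag{8}$$

Since $h\|W\|\le1$, for every $z$ the number $z^\top\mathsf Mz$ is at least the squared norm of the second block of $\mathsf Mz$.

**Descent.** Let $E_k=\Delta_k^\top\mathsf M\Delta_k$ and $\Lambda_k=\Lambda(\beta^{k+1},v^k)$. For $k\ge2$, put

$$D=q^\top(Q_k'-Q'_{k-1})\ge\nu\|q\|^2,\qquad R=Wb+Q'_k-Q'_{k-1}.$$

By (8), the second block of $\mathsf M(\Delta_k-\Delta_{k-1})$ is $-hR$. Weak convexity of $P_\lambda$ gives $\Delta_k^\top\mathsf M(\Delta_k-\Delta_{k-1})\le h(\rho\|b\|^2-D)$. Hence

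$$\frac{E_k-E_{k-1}}{2h}\le\rho\|b\|^2-D-\frac h2\|R\|^2 .$$

Next, we have

$$P_\lambda(\beta^{k+1})-P_\lambda(\beta^k)\le b^\top P_k'+\tfrac\rho2\|b\|^2,\qquad Q(v^k)-Q(v^{k-1})\ge q^\top Q'_k-D+\tfrac\nu2\|q\|^2 .$$

The bilinear part of $\Lambda_k-\Lambda_{k-1}$ is $q^\top(\tilde y-W\beta^k)-(v^k)^\top Wb$. Substituting $P'_k$ and $Q'_k$ yields

$$\Lambda_k-\Lambda_{k-1}\le(\rho/2-\eta)\|b\|^2+(\eta-\nu/2)\|q\|^2+q^\top R .$$

By (5), we can choose $t>\eta/\nu$ with $\rho(t+\frac12)<\eta$. Set $\Phi_k=\Lambda_k+tE_k/(2h)$. Using $q^\top R-th\|R\|^2/2\le\eta\|q\|^2/(2t)$, we get

$$\Phi_k-\Phi_{k-1}\le-\big\{\eta-\rho(t+\tfrac12)\big\}\|b\|^2-(t+\tfrac12)\big(\nu-\tfrac\eta t\big)\|q\|^2\le-c_0\|\Delta_k\|^2\tag{9}$$

for some $c_0>0$.

**Lower bound.** Let $H=\tilde y-W\beta^{k+1}-Q'_k$. Strong concavity in $v$ gives $F(\beta^{k+1})\le\Lambda_k+\|H\|^2/(2\nu)$. Also $E_k\ge h^2\|H\|^2$ and $th>1/\nu$. Thus $\Phi_k\ge F(\beta^{k+1})\ge0$. It follows that $\Delta_k\to0$, and that $\Phi_k$ and $\Lambda_k$ have a common limit $\Phi^*$.

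**Rate.** Divide the domain of $\Lambda$ into finitely many cells, according to the breakpoint or open piece in which each coordinate lies. On each cell, $\Lambda$ is a quadratic polynomial in the free coordinates. By (8), its gradient at $(\beta^{k+1},v^k)$ is $O(\|\Delta_k\|)$.

Consider a cell that is visited infinitely often. The range of the affine gradient is closed, so the polynomial has a critical point in the affine hull of the cell. A quadratic polynomial has only one critical value, and differs from it by at most a constant times its squared gradient. This value must be $\Phi^*$.

For large $k$ we therefore have $\Phi_k-\Phi^*=O(\|\Delta_k\|^2)=O(\Phi_{k-1}-\Phi_k)$. So $\Phi_k-\Phi^*$ decays geometrically, and by (9) so does $\|\Delta_k\|$. Hence $(\beta^k,d^k)$ converges R-linearly, and so does $r^k=y-X\beta^k-(d^k-d^{k-1})/\mu$. The limit is a fixed point of the algorithm, which is the stated system. ∎

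## B Proof of Theorem 2

The proof has four steps. We build the data, compute $\eta$, show that $\eta$ decides whether two competing coefficients reach zero in the same iteration, and identify the limits.

**Step 1: the data.** Let $e_j$ be the coordinate vectors, and put

$$\epsilon=\mu^{-2},\qquad\alpha_\pm=\sqrt{9-\epsilon^2}\pm\epsilon,\qquad w_j=100^j/(6\mu).$$

Then $\sum_{j\le J}w_j<0.002$. Observation $j\le J$ has covariate $\sqrt{w_j}\,e_{2J+1}$. Observations $n-1$ and $n$ have covariates $6e_{2J+1}$ and $6e_{2J+2}$. These $J+2$ observations have response zero, so the last two coefficients remain zero throughout.

The other observations form $J$ groups of five. Group $j$ involves only features $2j-1$ and $2j$, with covariates

$$(4,4),\quad(1,1),\quad(-1,-1),\quad(\alpha_+,-\alpha_+),\quad(-\alpha_-,\alpha_-).$$

Its Gram matrix is $36I_2$. The first response in the group is $4$. The other four covariates span the plane and satisfy a linear relation with positive coefficients. We can therefore choose their responses to be at least $100$ while giving the least squares estimator any prescribed value.

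Write $\beta_1,\beta_2$ for the two coefficients of group $j$. We prescribe

$$\beta_i^0=-3(g_i+1)(1-e^{-t_i})\in(-0.1,0),$$

where

$$g_1=2+\epsilon,\quad g_2=2-\epsilon,\quad t_1=100^{-j}+\frac{0.9}{216\mu},\quad t_2=100^{-j}+\frac{0.4}{216\mu}.$$

Given $\eta$, the groups evolve independently. While $|\beta_1|,|\beta_2|\le3$, the last four dual variables of the group stay at $1/2$. Let $u^k$ be the first dual variable and $G^k=4(2u^k-u^{k-1})$. Then (4) becomes

$$\beta_1^{k+1}=\operatorname{prox}\big(\beta_1^k+h(G^k+\epsilon)\big),\qquad\beta_2^{k+1}=\operatorname{prox}\big(\beta_2^k+h(G^k-\epsilon)\big).\tag{10}$$

**Step 2: the value of $\eta$.** Each local Gram matrix is block diagonal, and each group contributes a block of norm at most $36$. Hence $\|X_1\|^2=36+\sum_{i\in T}w_i$ and $\|X_2\|^2=36$. This proves (a), and gives

$$3\eta=216\mu+\tfrac12\sum_{i\in T}100^i .$$

Let $\theta=(1-h/3)^{-1}$ and $\omega=1/\log\theta$, so that $3\eta-1<\omega<3\eta$. In $100^{-j}\omega$, the term $216\mu$ and the terms with $i>j$ contribute an integer $m$. The terms with $i<j$ contribute less than $0.006$. Also $|\omega/(216\mu)-1|<10^{-4}$. Therefore, with errors smaller than $0.02$,

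$$t_1\omega\approx m+0.9+\tfrac12\mathbf 1\{j\in T\},\qquad t_2\omega\approx m+0.4+\tfrac12\mathbf 1\{j\in T\}.\tag{11}$$

**Step 3: arrival at zero.** As long as $\beta_1+\beta_2\le0$, we have $u^k=1/2$ and $G^k=2$. The negative branch of the proximal map is $v\mapsto\theta(v+h)$. It gives

$$\beta_i^k=3(g_i+1)(\theta^{k-t_i\omega}-1)\qquad\text{for }k<t_i\omega.$$

Let $K=\lceil t_i\omega\rceil$. By (11), $\phi:=K-t_i\omega\le0.62$ in all four cases. Let $v$ be the argument of the proximal map that produces $\beta_i^K$. By convexity of $\phi\mapsto\theta^\phi$ and the identity $3(\theta-1)=\theta h$,

$$0\le\theta(v+h)=3(g_i+1)(\theta^\phi-1)\le\phi(g_i+1)\theta h\le2\theta h .$$

So $|v|\le h$, and $\beta_i^K=0$ exactly. There are two cases.

- If $j\notin T$, both coefficients vanish at time $k_0=m+1$.
- If $j\in T$, then $\beta_2$ vanishes at time $m+1$ and $\beta_1$ at time $k_0=m+2$. In this case $\beta_2^{k_0}=\theta h(1-\epsilon)\ge h/2$.

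**Step 4: the limit.** Let $s^k=\beta_1^k+\beta_2^k$ and $\Gamma(s)=4\Pi(4-4s)$. Thus $\Gamma=2$ for $s\le7/8$, and $\Gamma=16(1-s)$ on $[7/8,9/8]$.

The dual update is a contraction with factor $1/(1+\mu)$ and fixed point $\Pi(4-4s^k)$. So $|4u^k-\Gamma(s^k)|\le4/\mu$. Since $|G^k|\le6$, each coefficient moves by at most $8h$ per step. Consequently

$$|G^k-\Gamma(s^k)|\le12/\mu+256h<0.01 .$$

Suppose $\beta_1^k,\beta_2^k\ge0$ and $s^k\le1.02$. Then $G^k\pm\epsilon>-1$, so both coefficients stay nonnegative. If $s^k\ge1.01$, neither increases. If $s^k<1.01$, then $s^{k+1}\le1.02$. If $s^k\le7/8$, both increase. By induction, for all $k\ge k_0$,

$$\beta_1^k,\beta_2^k\ge0,\qquad\min\{s^{k_0},0.8\}\le s^k\le1.02 .$$

By Theorem 1, the run converges to a critical point $(\bar\beta_1,\bar\beta_2)$ in this region. The origin is not critical. If both coordinates are positive, then subtracting their stationarity equations gives $\bar\beta_2-\bar\beta_1=6\epsilon$.

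If $j\notin T$, then (10) and monotonicity of the proximal map give $\beta_1^k\ge\beta_2^k$ for all $k\ge k_0$. Hence $\bar\beta_1>0=\bar\beta_2$.

If $j\in T$, we claim that $D^k=\beta_2^k-\beta_1^k\ge h/2$ for all $k\ge k_0$. Note that $h/2>6\epsilon$. Assume the claim for $k$. If $\beta_1^{k+1}=0$, then $D^{k+1}=s^{k+1}\ge h/2$. Otherwise both new coefficients lie in the concave zone, and $D^{k+1}=\theta(D^k-2h\epsilon)\ge D^k$. This proves the claim, so $\bar\beta_2>0=\bar\beta_1$.

The nonzero coefficient solves $\Gamma(\beta)\pm\epsilon=1-\beta/3$, so it equals $3(15\pm\epsilon)/47\in(0.95,0.96)$. The curvature of $F$ in that coordinate is $16-1/3>0$. In every zero coordinate, the partial derivative of the loss has absolute value below $0.7<\lambda$. The limit is therefore a strict local minimizer. ∎

## C Proof of Theorem 3 and Corollary 1

The proof of Theorem 3 has four steps.

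- We collect bounds on the sample and on the scalar dual recursion.
- We show that the iterates settle in the concave zone.
- We show that a small oscillation must die out.
- We show that, almost surely, the oscillation does not die out.

Let $Z$ consist of the first $s$ columns of $X$, with rows $z_i$, and put $\omega_i=1+\|z_i\|$. We identify $\mathbb R^s$ with the vectors supported on the first $s$ coordinates, and write $e_i(\beta)=y_i-z_i^\top\beta$. Let $\varphi_\beta\le f$ be the density of $\mathcal N(0,\sigma^2+\|\beta-\beta^*\|^2)$, and let $\zeta=\sqrt{\log(np)/n}$. Unless stated otherwise, constants in $O(\cdot)$ depend only on the quantities fixed in Theorem 3. The constants $c$ and $C$ are chosen last.

### C.1 Two Auxiliary Lemmas

**Lemma 1.** *With probability $1-O(1/n)$, we have $\|X\|^2\ge\max(n,p)/2$, and uniformly in $\beta\in\mathbb R^s$, $t\in\mathbb R$, $w\ge0$ and $j\le p$,*

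$$\frac1n\sum_ix_{ij}\big(\tau-\mathbf 1\{e_i(\beta)<t\}\big)=\varphi_\beta(t)(\beta_j^*-\beta_j)+O(\zeta),\tag{12}$$

$$\frac1n\sum_i|x_{ij}|\,\mathbf 1\{|e_i(\beta)-t|\le w\omega_i\}=O(w+\zeta),\tag{13}$$

$$\frac1n\sum_i\|z_i\|^2\,\mathbf 1\{|e_i(\beta)-t|\le w\omega_i\}=O(w+\ell_n).\tag{14}$$

*Proof.* The first claim follows from chi-square concentration for one row and one column.

Gaussian conditioning gives $E(x_{ij}\mid e_i(\beta))=(\beta_j^*-\beta_j)e_i(\beta)/\operatorname{Var}e_i(\beta)$. So the mean of the left side of (12) is $\varphi_\beta(t)(\beta_j^*-\beta_j)$. Conditioning on $x_i$ shows that the means in (13) and (14) are $O(w)$.

For the deviations we use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). For a class of sets of VC dimension $V_0$, it implies that with probability at least $1-e^{-L}$, every set $A$ in the class satisfies

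$$|\mathbb P_nA-\mathbb PA|=O\big(\sqrt{\chi\,\mathbb PA}+\chi\big),\qquad\chi=(V_0\log n+L)/n .$$

Let $V$ be one of the weights $x_j^+$, $x_j^-$ or $\|z\|^2$. Apply the inequality to the sets $A\cap\{V>v\}$, where $A$ is the whole space or one of the events in (12)–(14). These sets are intersections of at most three half-spaces in the variables $(y,z,\|z\|,V)$, so $V_0=O(1)$. Then integrate over $v\in[0,T]$, where $T$ bounds $V$ on the sample.

For $V=x_j^\pm$, a union bound over $j$ allows $\chi=O(\zeta^2)$ and $T=O(\sqrt{\log(np)})$, with $E(V-T)_+\le1/n$. The integrated deviation is $O(\zeta+T\zeta^2)$, which is $O(\zeta)$ because $\log(np)\le2\sqrt n$. This gives (12) and (13).

For $V=\|z\|^2$, take $\chi=O(\log n/n)$ and $T=O(\log n)$. Integrating the bound $\mathbb P_n\le2\mathbb P+O(\chi)$ gives (14). ∎

**Lemma 2.** *Let $u^0=0$ and $u^k=\Pi\big((u^{k-1}+\gamma e^k)/(1+\gamma\kappa)\big)$ for real inputs $e^k$. Put $\gamma_k=\gamma\sum_{l=1}^k(1+\gamma\kappa)^{-l}$, and let $w>0$ and $R=\lceil1/(\gamma w)\rceil$.*

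*(a) Let $k\ge R$. If the last $R$ inputs up to time $k$ are at least $\tau\kappa+w$, then $u^k=\tau$. If they are at most $(\tau-1)\kappa-w$, then $u^k=\tau-1$.*

*(b) If $|e^l-e^{l-1}|\le\gamma w^2$ for $2\le l\le k$, then*

$$\Pi\big(\gamma_k(e^k-3w-2\kappa)\big)\le u^k\le\Pi\big(\gamma_k(e^k+3w+2\kappa)\big).$$

*Proof.* (a) If $u^l<\tau$ and $e^l\ge\tau\kappa+w$, then $u^l-u^{l-1}\ge\gamma(e^l-\kappa u^l)\ge\gamma w$. So $u^k<\tau$ would give $u^{k-R}<\tau-1$, which is impossible. The other case is symmetric.

(b) The last $\min(k,R)$ inputs are within $w$ of $e^k$. The recursion is monotone in its inputs, and a constant input $e$ gives $u^k=\Pi(\gamma_ke)$. This settles the case $k\le R$.

For $k>R$, Bernoulli's inequality gives $1/\gamma_k\le\kappa+1/(\gamma k)\le\kappa+w$. If $e^k\ge2w+\kappa$, then $u^k=\tau$ by (a). Otherwise the claimed lower bound equals $\tau-1$. The lower bound holds in both cases, and the upper bound is symmetric. ∎

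From now on we work on the event of Lemma 1, with a partition satisfying (7). Then $\kappa\le\rho c\lambda$ and $h^2=(n\mu/\eta)\delta\le2c\lambda$. So $h$ and $\kappa/\lambda$ are as small as we wish.

### C.2 Localization

Define $\beta^\circ_j=\lambda(fg_j-\rho a)/(f-\rho)$ for $j\le s$. By (6), these numbers lie in the concave zone. They satisfy $f(\beta_j^*-\beta_j^\circ)=p_\lambda'(\beta_j^\circ)$.

**Lemma 3.** *Let $C_1=\sqrt s\,(4af+2)$. For all $k$,*

$$\beta^k\in[0,2a\lambda]^s\times\{0\}^{p-s},\qquad\|\beta^{k+1}-\beta^k\|\le C_1h\lambda .$$

*For large $k$, $\beta^k$ lies in a compact subset of $(a_0\lambda,a\lambda)^s$, and $\|\beta^k\|\ge\|\beta^\circ\|/2$.*

*Proof.* Fix a small constant $\iota\le1/3$. Suppose the first two claims hold for $\beta^0,\dots,\beta^k$. Let $w=\sqrt{C_1\delta\lambda}$ and $\bar w=3w+2\kappa$. Successive residuals of observation $i$ differ by at most $\gamma(w\omega_i)^2$. By Lemma 2(b), for $1\le l\le k$, the variable $u_i^l$ lies between the two values $\Pi(\gamma_l(e_i(\beta^l)\pm\bar w\omega_i))$.

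Now use the identity

$$\Pi(\gamma_le)=\int_{\tau-1}^\tau\big(\tau-\mathbf 1\{e<t/\gamma_l\}\big)\,dt$$

together with (12), (13) and the bound $\sup_t|\varphi_{\beta^l}(t)-\varphi_{\beta^*}(t)|=O(\lambda^2)$. In each coordinate, this gives

$$\frac1nX^\top u^l=\alpha_l(\beta^*-\beta^l)+O(\bar w+\zeta+\lambda^3),\qquad\alpha_l=\int_{\tau-1}^\tau\varphi_{\beta^*}(t/\gamma_l)\,dt .$$

Set $\alpha_{-1}=\alpha_0=0$. The sequence $\alpha_l\le f$ is nondecreasing, with limit $f-O(\kappa^2)$.

Let $A_k=2\alpha_k-\alpha_{k-1}\in[\alpha_k,2\alpha_k]$ and $G^k=X^\top(2u^k-u^{k-1})/n$. If $c$ is small and $C$ is large, then

$$\|G^k-A_k(\beta^*-\beta^k)\|_\infty=O(\bar w+\zeta+\lambda^3+h\lambda)\le\iota\lambda .\tag{15}$$

For $j>s$, this gives $|G_j^k|\le\lambda$, so $\beta_j^{k+1}=0$. For $j\le s$, the step is at most $h(|G_j^k|+\lambda)\le h(4af+2)\lambda$. The argument of the proximal map is within $h\iota\lambda$ of $(1-hA_k)\beta_j^k+hA_k\beta_j^*$. It is therefore at least $-h\lambda$, which gives $\beta_j^{k+1}\ge0$.

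If $aA_k\ge\iota$, that argument is at most $2a\lambda$, and so is $\beta_j^{k+1}$. If $aA_k<\iota$, then $aA_l<2\iota$ for all $l\le k$. In that case $\beta^l=0$ implies $\|G^l\|_\infty\le3\iota\lambda\le\lambda$, so all iterates up to $\beta^{k+1}$ vanish. This completes the induction.

For large $k$, (15) holds with $f$ in place of $A_k$ and $2\iota$ in place of $\iota$. Since $\beta^\circ=\operatorname{prox}(\beta^\circ+hf(\beta^*-\beta^\circ))$, we obtain

$$|\beta_j^{k+1}-\beta_j^\circ|\le\frac{(1-hf)|\beta_j^k-\beta_j^\circ|+2h\iota\lambda}{1-h\rho}.$$

Thus $\limsup_k\|\beta^k-\beta^\circ\|_\infty\le2\iota\lambda/(f-\rho)$. The last claims follow when $\iota$ is small. ∎

Lemma 3 proves part (a) of Theorem 3. It also shows that the run coincides with iteration (4) for the design $Z$, with the same $\eta$.

### C.3 Small Oscillations Die Out

**Lemma 4.** *There is a constant $c_1>0$ with the following property. If $\ell_n\le c_1\delta$ and $\limsup_{k,l}\|\beta^k-\beta^l\|<c_1\delta$, then the increments of $(\beta^k,u^k)$ tend to zero.*

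*Proof.* Let $\bar\beta$ be a cluster point, so that $\|\beta^k-\bar\beta\|\le c_1\delta$ for large $k$. Let $I_1$ be the set of $i$ for which $e_i(\bar\beta)$ is within $c_1\delta\omega_i$ of $\tau\kappa$ or of $(\tau-1)\kappa$. Let $I_0$ be the set of the other $i$ with $(\tau-1)\kappa<e_i(\bar\beta)<\tau\kappa$, and put $I=I_0\cup I_1$.

For $i\notin I$, Lemma 2(a) shows that $u_i^k$ is eventually constant. For $i\in I_0$, the projection in (4) is eventually inactive, because its argument is a convex combination of $u_i^k$ and $e_i(\beta^{k+1})/\kappa$.

Define

$$b_k=\beta^k-\beta^{k-1},\qquad q_k=\sqrt{\delta/n}\,(u^k-u^{k-1})_I,\qquad W=Z_I/\sqrt{n\delta}.$$

Let $q_k^0,q_k^1$ and $W_0,W_1$ be the parts belonging to $I_0$ and $I_1$. By (14), $\|W\|=O(1)$ and $\|W_1\|=O(\sqrt{c_1})$. For large $k$, Lemma 3 and (4) give

$$b_{k+1}/h=\rho(\beta^{k+1}-a\lambda\mathbf 1)+Z^\top(2u^k-u^{k-1})/n,\tag{16}$$

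$$b_{k+1}-b_k=h\{\rho b_{k+1}+W^\top(2q_k-q_{k-1})\},\qquad q^0_{k+1}-q^0_k=-h(W_0b_{k+1}+\nu q^0_{k+1}).\tag{17}$$

Consider the bounded sequence

$$\Lambda_k=P_\lambda(\beta^k)+\frac1n(u^k)^\top(y-Z\beta^k)-\frac\kappa{2n}\|u^k\|^2 .$$

Since $P_\lambda$ is concave on $(a_0\lambda,a\lambda)^s$, (16) shows that the primal step changes this expression by at least $-\|b_{k+1}\|^2/h+q_k^\top Wb_{k+1}$. The dual step is a proximal maximization, and raises it by at least $\|q_{k+1}\|^2/h$. Hence

$$h(\Lambda_{k+1}-\Lambda_k)\ge\|q_{k+1}\|^2-\|b_{k+1}\|^2+hq_k^\top Wb_{k+1}.\tag{18}$$

Let $B^2=\sum\|b_k\|^2$ and $Q^2=\sum\|q_k\|^2$, with sums over $k_0\le k\le K$ for a large fixed $k_0$. Suppose that $B\to\infty$ as $K\to\infty$. All summands are bounded, so shifting an index changes a sum by $o(B^2)$.

Summing (18) gives $\limsup Q/B\le1+h\|W\|$. By (17), the sequences $b_{k+1}-b_k$ and $q^0_{k+1}-q^0_k$ then have $\ell^2$ norms $O(h)B$ on this range.

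Multiply the two equations in (17) by $b_{k+1}/h$ and $q^0_{k+1}/h$ respectively, add them, and sum over $k$:

$$\begin{aligned}
\frac1{2h}\sum\big(\|b_{k+1}-b_k\|^2+\|q^0_{k+1}-q_k^0\|^2\big)={}&\rho B^2-\nu\sum\|q_k^0\|^2+\sum(W_0b_{k+1})^\top(2q^0_k-q^0_{k-1}-q^0_{k+1})\\
&+\sum(W_1b_{k+1})^\top(2q^1_k-q^1_{k-1})+o(B^2).
\end{aligned}$$

The left side and the sum involving $W_0$ are $O(h)B^2$. Dividing by $B^2$ and letting $K\to\infty$ yields

$$(1-\vartheta)\rho\le\rho-\nu\le3\|W_1\|+O(h).$$

This is false when $c_1$ and $c$ are small. So $B$ is bounded, and by (18) so is $Q$. ∎

### C.4 The Oscillation Does Not Die Out

**Lemma 5.** *Fix $\mu$, $\kappa$ and $\eta>\rho$ with $\nu<\rho$. Run (4) on the design $Z$ from $\beta^0=0$ and $u^{-1}=u^0=0$. The set of $(Z,y)$ for which all of the following hold has Lebesgue measure zero.*

*(i) $\beta^k\ge0$ for all $k$, and $\beta^k$ eventually stays in a compact subset of $(a_0\lambda,a\lambda)^s$.*

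*(ii) The increments of $(\beta^k,u^k)$ tend to zero.*

*(iii) For every $\beta$, the set $I(\beta)=\{i:|e_i(\beta)|\le\kappa\}$ satisfies $\mu\|Z_{I(\beta)}\|^2<\rho-\nu$.*

*Proof.* **The run is eventually affine.** By (i) and (ii), every cluster point $(\bar\beta,\bar u)$ is a fixed point of (4), with $\bar\beta=a\lambda\mathbf 1-Z^\top\bar u/(n\rho)$. So the vector

$$y-a\lambda Z\mathbf 1+H\bar u,\qquad H=ZZ^\top/(n\rho)-\kappa I_n,\tag{19}$$

lies in the normal cone of $[\tau-1,\tau]^n$ at $\bar u$.

Fix $Z$, the set $I$ of interior coordinates of $\bar u$, and the endpoint values of the other coordinates. The entries of (19) in $I$ vanish. If $H_{II}$ is singular, this confines $y$ to a proper affine subspace. Otherwise $\bar u$ is determined by $y_I$, and for almost every $y$ the entries of (19) outside $I$ are nonzero.

Thus, outside a null set of $(Z,y)$, there are finitely many such fixed points, and all are strictly complementary. We discard that null set. A bounded sequence with vanishing increments and finitely many cluster points converges. For large $k$, then, $u_i^k$ is constant for $i\notin I$, and the projection is inactive for $i\in I$. Also $I\subset I(\bar\beta)$. So (17) holds with $I_0=I$ and $I_1=\emptyset$.

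**Convergence forces an algebraic identity.** Let $v$ be an eigenvector of $Z_I^\top Z_I$, with eigenvalue $w$. Put

$$\xi_k=v^\top b_k,\qquad A=1-h\rho,\qquad B=1+h\nu,\qquad x=h\mu w .$$

Then $0<A<1\le B<2$ and $\xi_k\to0$.

If $w=0$, then (17) gives $\xi_{k+1}=\xi_k/A$. Hence $\xi_K=0$ for all large $K$.

If $w>0$, eliminating $q_k$ from (17) gives

$$AB\,\xi_{k+1}-(A+B-2x)\xi_k+(1-x)\xi_{k-1}=0 .$$

The quantity $\xi_{k+1}\xi_{k-1}-\xi_k^2$ is multiplied by $(1-x)/(AB)$ at each step. This factor exceeds one, because (iii) gives $x<h(\rho-\nu)\le1-AB$. As the quantity tends to zero, it must vanish. So for all large $K$,

$$AB\,\xi_K^2-(A+B-2x)\xi_K\xi_{K-1}+(1-x)\xi_{K-1}^2=0.\tag{20}$$

**The identity holds only on a null set.** Fix $(Z,y)$ and consider the data $(tZ,y)$ for $t>0$. An *itinerary* specifies a time $K$, a set $I$, and the affine branch used by each coordinate of $\operatorname{prox}$ and of $\Pi$ in each of the first $K$ steps. By (i), we need only itineraries that use the branches (2), and that use the third branch in every coordinate at step $K$. There are countably many.

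Fix an itinerary and apply its branches formally for every real $t$. The resulting iterates are polynomials in $t$. At $t=0$, each primal coordinate is obtained from $0$ by composing maps from (2). Each of these maps sends $(-\infty,0]$ into itself. Hence $\beta^{K-1}(0)\le0$, and

$$b_K(0)=\frac{h\rho}{1-h\rho}\big(\beta^{K-1}(0)-a\lambda\mathbf 1\big)\ne0 .$$

Choose an eigenvector $v$ of $Z_I^\top Z_I$ with $v^\top b_K(0)\ne0$, and let $w$ be its eigenvalue. It remains an eigenvector when $Z$ is scaled, and $\xi_K(t)$ is a nonzero polynomial. If $w=0$, the necessary condition $\xi_K(t)=0$ holds for only finitely many $t$.

If $w>0$, then (20) is a polynomial equation in $t$, with $x=h\mu wt^2$. Suppose it holds identically. Then $\xi_{K-1}\not\equiv0$, and the rational function $\xi_K/\xi_{K-1}$ solves a quadratic equation with discriminant

$$4x^2-4(A+B-AB)x+(A-B)^2 .$$

This discriminant must therefore be a square in $\mathbb R(t)$. As a polynomial in $x$, however, it has a nonzero constant term, and its own discriminant is $16AB(2-A)(2-B)\ne0$. So it has four simple roots in $t$ and is not a square. Thus (20) also holds for only finitely many $t$.

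The remaining exceptional set is Borel and meets each ray $\{(tZ,y):t>0\}$ in a countable set. By polar coordinates in $Z$ and Fubini's theorem, it is null. ∎

### C.5 Completion of the Proofs

**Proof of Theorem 3(b) and (c).** We first allow for the dependence of $\eta$ on the data. Fix a partition and write $X=(Z,\sqrt t\,V)$, where $V$ has unit Frobenius norm. The variable $t$ has a density and is independent of $(Z,y,V)$. Given $(Z,y,V)$, the function

$$t\mapsto\eta=\mu\sum_m\lambda_{\max}(Z_mZ_m^\top+tV_mV_m^\top)$$

is convex, and almost surely its right derivative at zero is positive. So it has a Lipschitz inverse, and $(Z,y,\eta)$ has a joint density.

The conditions of Lemma 5 are jointly Borel in $(Z,y,\eta)$. By Fubini's theorem, the probability that $\eta>\rho$, $\nu<\rho$ and (i)–(iii) all hold is zero. There are finitely many partitions, so we may exclude this event for all of them at once.

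Condition (i) holds by Lemma 3. By (14),

$$\mu\|Z_{I(\beta)}\|^2=O(\gamma\kappa+\gamma\ell_n).$$

Here $\gamma\kappa=h\nu\le h\rho$. In case (b), $\gamma\ell_n=\mu(\log n)^2\le c$. In case (c), $\gamma\ell_n\le\gamma\delta=h$. So (iii) holds in both cases, and therefore (ii) fails.

Part (c) now follows from Lemma 4, on taking $C\ge1/c_1$ and $c\le c_1$.

For part (b), suppose that $\beta^k$ converges. If $\kappa>0$, each dual update is a contraction whose input converges, so the increments of $u^k$ tend to zero. Now let $\kappa=0$. If $e_i(\beta^k)$ has a nonzero limit, then $u_i^k$ is eventually constant by Lemma 2(a). Otherwise $|u_i^k-u_i^{k-1}|\le\gamma|e_i(\beta^k)|\to0$. In every case (ii) holds, which is a contradiction. ∎

**Proof of Corollary 1.** By Gaussian concentration, with probability $1-O(1/n)$,

$$\|X\|\le\sqrt p+\sqrt n+0.05\sqrt p\le1.25\sqrt p,\qquad\min_i\|x_i\|^2\ge0.95p .$$

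The choice of $\mu$ gives $\nu=\rho\eta/(1.8\mu p)$.

For $M=1$, we have $0.95\mu p\le\eta\le1.6\mu p$. Hence $\rho/2\le\nu\le8\rho/9$ and $\kappa/\rho\le\delta\le2\kappa/\rho$. Theorem 3(c) with $\vartheta=8/9$ gives (a).

For $M\ge2$, each block contains a row, so $\eta\ge1.9\mu p$ and $\nu\ge19\rho/18$. Moreover, $\eta\ge1.9\sqrt{25\rho/(1.8\kappa)}>10\rho$ when $c$ is small. Then

$$\nu\Big(1-\frac\rho{2\eta}\Big)>\frac{19}{18}\cdot\frac{19}{20}\,\rho>\rho,$$

and Theorem 1 gives (b). ∎
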